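\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm,mathtools,bm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mX}{\mathcal X}
\newcommand{\mT}{\mathcal T}
\newcommand{\bx}{{\bm x}}
\newcommand{\Er}{\widetilde E_{\rm r}}
\newcommand{\Eu}{E_{\rm u}}
\newcommand{\Rc}{R_{\rm crit}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}\,---\,}
\begin{document}

\title{Universal Reliability in Classical-Quantum Channel Coding\\ beyond Invariant Decoders and High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Watanabe, Hayashi, Matsuura, and Cheng showed that the sandwiched R\'enyi random-coding exponent is universally achievable on finite-dimensional classical-quantum channels with constant-composition codes. They proved it optimal under two restrictions: the decoder is unitary invariant, and the rate exceeds a critical rate. We remove the first restriction. Above the critical rate, the error exponent of an arbitrary decoder, averaged over rotations of the output, is at most the sandwiched exponent. At these rates, a scheme that attains this exponent universally therefore exceeds it on no channel with full-rank outputs. We then study the worst-case exponent over rotations below the critical rate. For symmetric classical channels written in an unknown basis, with uniform input, it equals the random-coding exponent at every rate. Thus an unknown basis costs reliability even on the binary symmetric channel. For channels with full-rank outputs, we give a single-letter unbiasedness condition whose failure makes the sandwiched exponent strictly improvable at low rates, by codes that know the channel up to a rotation. For binary inputs the condition is sharp: when it holds, the sandwiched exponent is optimal on an explicit interval of low rates.
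\end{abstract}
\maketitle

\head{Introduction.}
The reliability function of a channel is the best exponential rate at which the decoding error can decay at a given communication rate. For classical channels it equals the random-coding exponent above a critical rate~\cite{Gallager,SGB}, and this exponent is attained by codes that do not depend on the channel~\cite{CK}. At low rates, removing bad codewords, or \emph{expurgation}, gives a better exponent, and the optimum is not known in general.

For a known classical-quantum channel, the high-rate reliability is expressed by the Petz R\'enyi divergence~\cite{Dalai,Renes,LiYang,ChengLiu}. Universal codes reach capacity~\cite{Hayashi09,MHH}, but Watanabe, Hayashi, Matsuura, and Cheng~\cite{WHMC} found that they can lose reliability. They constructed a universal code whose exponent $\Er$ is expressed by the sandwiched divergence. They also proved that unitary-invariant decoders cannot do better above a critical rate. For unrestricted decoders they treated one family of pure-state qubit channels, and showed that some member of it has an exponent below the channel-aware one.

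Related losses are known in hypothesis testing, for a phase orbit of alternatives~\cite{HF} and for covariant measurements~\cite{HC}. Ferrezuelo-Oteo, Vazquez-Vilar, and Koch~\cite{FVK} assume no symmetry of the test and show that a bad alternative exists.

Two questions remain. First, the existence of a bad rotation does not exclude a universal code that attains $\Er$ on all channels and does strictly better on most of them. Second, it is not known whether expurgation survives the loss of the reference frame.

We answer the first question for all channels above the critical rate: no such code exists, because gains on some rotations are offset by losses on others. We answer the second, at sufficiently low rates, for all binary-input channels with full-rank outputs. Both possible answers occur on open sets of qubit channels. For symmetric classical channels with uniform input and an unknown basis, we determine the reliability at all rates.

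\head{Classical-quantum channel coding}
Let $W:x\mapsto\rho_x$ map a finite alphabet $\mX$ to states on $\mathbb C^d$. We call $W$ \emph{faithful} if every $\rho_x$ has full rank. For a word $\bx\in\mX^n$, write $\rho_\bx=\bigotimes_i\rho_{x_i}$. A code consists of words $\bx(1),\dots,\bx(M)$ and a POVM $\{\Lambda_m\}$, and its error probability is
\begin{equation}
P_e^n(W)=\frac1M\sum_m\Tr[(I-\Lambda_m)\rho_{\bx(m)}].
\end{equation}
Fix a distribution $P$, and restrict $\mX$ to its support. A \emph{$(P,R)$-sequence} is a sequence of codes with $\frac1n\log M\to R>0$ whose codewords have a common type $P_n\to P$. Logarithms are natural, and $I(P;W)$ is the Holevo information.

For $0<s\le1$ and a state $\sigma$, put
\begin{align}
Z_x(s,\sigma)&=\Tr(\sigma^{s/2}\rho_x\sigma^{s/2})^{\frac1{1+s}},\\
a_P(s,\sigma)&=-(1+s)\sum_xP(x)\log Z_x(s,\sigma).
\end{align}
Then $E_0(s)\coloneqq\min_\sigma a_P(s,\sigma)$ is $s$ times the sandwiched Augustin information of order $1/(1+s)$. We call a minimizer an \emph{$s$-center}. With $E_0(0)=0$, define
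\begin{equation}
\Er(R)=\sup_{0\le s\le1}\{E_0(s)-sR\},\qquad J=E_0(1).
\end{equation}
When all $Z_x$ are positive, as they are at a center, the \emph{tilted channel} is
\begin{equation}
V^{s,\sigma}_x=(\sigma^{s/2}\rho_x\sigma^{s/2})^{\frac1{1+s}}/Z_x(s,\sigma).
\end{equation}
Let $\Rc$ be the least value of $I(P;V^{1,\sigma})$ over the $1$-centers $\sigma$. Appendix~\ref{app:mean} shows that $\Er(R)=J-R$ for $R\le\Rc$, and that $\Rc$ is at most the critical rate of Ref.~\cite{WHMC}.

\head{Universal coding}
For a unitary $U$, let $W^U$ be the channel $x\mapsto U\rho_xU^\dagger$. The performance of a code on the orbit of $W$ is described by
\begin{equation}
e_n(U)=-\frac1n\log P_e^n(W^U).
\end{equation}
Define $\Eu(R)$ as the supremum of $\limsup_n\min_Ue_n(U)$ over all $(P,R)$-sequences. These codes may depend on $W$ but must work for every $U$. Averaging a decoder over rotations does not increase its worst-case error. Hence $\Eu$ is also the best exponent with \emph{invariant} decoders, those commuting with every $U^{\otimes n}$. All our lower bounds on $\Eu$ also hold with $\liminf$.

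In this notation, Ref.~\cite{WHMC} proves $\Eu\ge\Er$ with a code independent of $W$, and $\Eu\le\Er$ above its critical rate. Proposition~\ref{pro:ach} gives a short proof of the first inequality, with a polynomial prefactor.

\head{No decoder beats the sandwiched exponent on average}
Our first result assumes nothing about the decoder. Here $dU$ is the Haar probability measure.

\begin{thm}[Converse for arbitrary decoders]\label{thm:mean}
For every channel $W$ and every $R>\Rc$, every $(P,R)$-sequence satisfies
\begin{equation}\label{eq:mean}
\limsup_{n\to\infty}\int e_n(U)\,dU\le\Er(R).
\end{equation}
\end{thm}

For an invariant decoder $e_n$ is constant, and we recover the converse of Ref.~\cite{WHMC}. Applying that converse to an averaged decoder bounds the exponent of the mean error, which a small set of bad rotations can determine. Equation~\eqref{eq:mean} bounds the mean of the exponent, which is larger by Jensen's inequality. This gives optimality channel by channel.

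\begin{cor}[Rigidity]\label{cor:rigid}
Let $R>\Rc$, and suppose that a $(P,R)$-sequence has $\liminf_ne_n(U)\ge\Er(R)$ for almost every $U$. Then equality holds for almost every $U$, and $e_n\to\Er(R)$ in $L^1$. If $W$ is faithful, then $e_n(U)\to\Er(R)$ uniformly over all $U$.
\end{cor}

In particular, a scheme that beats $\Er$ on one faithful channel above its critical rate falls below $\Er$ on a set of rotations of positive measure. The almost-everywhere form is analogous to Rissanen's converse for universal compression~\cite{Rissanen}.

The proofs are in Appendix~\ref{app:mean}. As in Haroutunian's argument~\cite{Haroutunian}, we compare $W$ with a tilted channel on which the code must fail. We join the two by an analytic family in which an imaginary shift of the parameter is a rotation. The Haar mean of the logarithmic error is then convex in the parameter. Subharmonicity of the logarithmic error was used in the qubit example of Ref.~\cite{WHMC} to fix a bad phase, and analytic families of this kind are standard for sandwiched divergences~\cite{Beigi,SBT}.

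\head{Symmetric channels at all rates}
A classical channel $W(y|x)$ is \emph{symmetric}~\cite{Gallager} if its outputs split into classes such that, within each class, the rows of the transition matrix are permutations of one another, and so are the columns. We discard outputs that never occur and set $\rho_x=\sum_yW(y|x)|y\rangle\langle y|$. Let $H$ be the unitary acting as the discrete Fourier transform on each class.

\begin{thm}[The full reliability function]\label{thm:sym}
For a symmetric classical channel and uniform $P$,
\begin{equation}
\Eu(R)=\Er(R)\qquad\text{for all }R>0.
\end{equation}
For $0<R\le\Rc$, two rotations suffice: every sequence of codes of rate $R$, with arbitrary codewords and decoders, has $\limsup_n\min\{e_n(I),e_n(H)\}\le\Er(R)$.
\end{thm}

The proof is in the End Matters. Consider the binary symmetric channel with crossover probability $0<p<1/2$, and put $z=2\sqrt{p(1-p)}$. When the basis is known, the reliability tends to $-\frac12\log z$ as $R\to0$~\cite{Gallager,SGB}. When the basis may be either that of $Z$ or that of $X$, it tends to the smaller value $\log\frac2{1+z}$. At $p=0.01$ these are about $0.81$ and $0.51$. The high-rate loss in Ref.~\cite{WHMC} requires noncommuting outputs, whereas this low-rate loss does not.

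\head{When expurgation helps}
Let $W$ be faithful and not constant. Its $1$-center $\sigma$ is unique and has full rank, and $V\coloneqq V^{1,\sigma}$ satisfies $\sum_xP(x)V_x=\sigma$ (Lemma~\ref{lem:center}). Define the positive numbers
\begin{equation}\label{eq:K}
K^U(x,x')=\Tr[\sigma^{-1/2}V_x\sigma^{-1/2}\,UV_{x'}U^\dagger].
\end{equation}
Let $G$ be the group of unitaries commuting with $\sigma$. We call $(W,P)$ \emph{unbiased} if some $U\in G$ has $K^U(x,x')=1$ for all $x,x'$. The name refers to mutually unbiased bases: for the binary symmetric channel with uniform input, the Hadamard matrix is such a $U$.

\begin{thm}[Low-rate dichotomy]\label{thm:low}
Let $W$ be faithful and not constant.

(a) If $(W,P)$ is not unbiased, there are $\gamma,R_1>0$ such that $\Eu(R)\ge\Er(R)+\gamma$ for $0<R<R_1$.

(b) If $(W,P)$ is unbiased and $|\mX|=2$, then $\Eu(R)=\Er(R)=J-R$ for $0<R<R_0$, where $R_0>0$ is given by Eq.~\eqref{eq:R0}.
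\end{thm}

The proofs are in Appendices~\ref{app:ex} and~\ref{app:low}. The numbers $K^U$ measure the overlap of one codeword with the rotation of another. In case (a), words whose joint type is nearly a product have an exponentially smaller overlap than the random-coding mean, so expurgation helps. The decoder used there depends on the orbit of $W$. In case (b), some rotation gives every pair the mean overlap. We show that at low rates the resulting pairwise errors add up.

For a binary-input qubit channel the condition is explicit. It always holds if $\sigma=I/2$. Otherwise, write $\Delta\propto V_0-V_1$ in the eigenbasis of $\sigma$. Then $(W,P)$ is unbiased exactly when
\begin{equation}\label{eq:qubit}
\Delta_{00}^2\le2|\Delta_{01}|^2\sqrt{\det\sigma}.
\end{equation}
This holds strictly for uniform $P$ and any faithful noncommuting pair with $\rho_1=Z\rho_0Z$, such as a partly depolarized version of the example in Ref.~\cite{WHMC}. It fails for commuting outputs with $\sigma\ne I/2$. Both properties persist under small perturbations of the channel.

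\head{Discussion}
Above the critical rate, the optimality of the sandwiched exponent needs no symmetry of the decoder. It cannot be raised on any faithful channel without being lowered on another. Below the critical rate, an unknown rotation can remove the benefit of expurgation, and this makes the reliability exactly computable in the cases above.

We leave two problems open. For unbiased binary-input channels not covered by Theorem~\ref{thm:sym}, we do not determine $\Eu$ between $R_0$ and $\Rc$. For larger alphabets, we prove that unbiasedness is necessary for the low-rate optimality of $\Er$, but not that it is sufficient.

\onecolumngrid
\newpage
\begin{center}{\large\bf End Matters}\end{center}

We prove Theorem~\ref{thm:sym} by sending half of the messages through $W$ and the other half through $W^H$. The following lemma turns an overlap between the halves into an error probability.

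\begin{lem}\label{lem:test}
Let $0\le A,B\le tI$, and let $0\le\Lambda\le I$ commute with a Hermitian operator $g$. Then
\[
\Tr[gAgB]\le2t\bigl(\Tr[(I-\Lambda)gAg]+\Tr[\Lambda gBg]\bigr).
\]
\end{lem}
\begin{proof}
Write $A^{1/2}gB^{1/2}=A^{1/2}g(I-\Lambda)B^{1/2}+A^{1/2}\Lambda gB^{1/2}$. The Hilbert--Schmidt norm of this operator is at most $\sqrt t\,(\|A^{1/2}g(I-\Lambda)\|_2+\|\Lambda gB^{1/2}\|_2)$. Square, and use $\Lambda^2\le\Lambda$ and $(I-\Lambda)^2\le I-\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Define $F>0$ and a probability distribution $\sigma$ by $\sum_xP(x)\sqrt{W(y|x)}=F\sqrt{\sigma(y)}$. By symmetry, $\sigma$ is constant on each class and $Z_x(1,\sigma)=F$ for all $x$. For any state $\sigma'$, monotonicity of the fidelity and the Cauchy--Schwarz inequality give
\[
\sum_xP(x)Z_x(1,\sigma')\le\sum_yF\sqrt{\sigma(y)\langle y|\sigma'|y\rangle}\le F.
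\]
By concavity of the logarithm, $\sigma$ is a $1$-center and $F^2=e^{-J}$. The tilted channel is $V_x(y)=\sqrt{\sigma(y)W(y|x)}/F$, and its average over $x$ is $\sigma$. By symmetry, every $V_x$ gives each class the same probability as $\sigma$ does. Also, the law of $\log(V_x/\sigma)$ under $V_x$ does not depend on $x$. Its mean is $r=I(P;V)\ge\Rc$.

Take any code with $M\ge2$. From now on $y$ is an output word, and $W_m,V_m,\sigma$ denote the product distributions, so that $W_m=e^{-nJ}V_m^2/\sigma$. Put $L=e^{nr}$ and $\theta=e^{C\sqrt n}$. By Chebyshev's inequality, there is a constant $C$ depending only on $W$ for which
\[
T_m=\{y:\ L\sigma(y)/\theta\le V_m(y)\le\theta L\sigma(y)\}
\]
satisfies $V_m(T_m)\ge7/8$. On $T_m$ we have
\begin{equation}\label{eq:typ}
W_m\ge e^{-nJ}(L/\theta)V_m\ge e^{-nJ}(L/\theta)^2\sigma.
\end{equation}
We claim that
\begin{equation}\label{eq:two}
P_e^n(W)+P_e^n(W^H)\ge\frac{e^{-nJ}\min\{M,L\}}{36\,\theta^4}.
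\end{equation}

Call a product of $n$ classes a \emph{cell}. The outputs of both channels are block diagonal over cells, so we may assume that the decoder is too. It then commutes with $\sigma$. Let $\lambda_m(y)=\langle y|\Lambda_m|y\rangle$. If $\sum_m\sum_{y\in T_m}V_m(y)(1-\lambda_m(y))\ge M/24$, then Eq.~\eqref{eq:typ} gives $P_e^n(W)\ge e^{-nJ}L/(24\theta)$, which implies Eq.~\eqref{eq:two}.

Otherwise, split the messages into sets $S_1,S_2$ of size at least $M/3$. For a cell $c$, put
\[
\alpha_i(c)=\frac1{|S_i|\sigma(c)}\sum_{m\in S_i}\sum_{y\in T_m\cap c}V_m(y)\lambda_m(y).
\]
Since $V_m(c)=\sigma(c)$, we have $0\le\alpha_i\le1$. Moreover $\sum_c\sigma(c)\alpha_i(c)\ge\frac78-\frac18=\frac34$. From $\alpha_1\alpha_2\ge\alpha_1+\alpha_2-1$ we get $\sum_c\sigma(c)\alpha_1(c)\alpha_2(c)\ge\frac12$. The set $\Omega_i=\bigcup_{m\in S_i}T_m$ satisfies
\[
\sigma(\Omega_i\cap c)\ge\sum_{m\in S_i}\sum_{y\in T_m\cap c}\sigma(y)\lambda_m(y)\ge\frac{|S_i|\sigma(c)\alpha_i(c)}{\theta L}.
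\]
Let $\Pi_1$ be the projector onto $\Omega_1$, and let $\Pi_2$ be the projector onto $\Omega_2$ conjugated by $H^{\otimes n}$. Both commute with $\sigma$. Within a cell $c$, all entries of $H^{\otimes n}$ have squared modulus $1/|c|$. Therefore
\[
\Tr[\sigma\Pi_1\Pi_2]=\sum_c\frac{\sigma(\Omega_1\cap c)\,\sigma(\Omega_2\cap c)}{\sigma(c)}\ge\frac{M^2}{18\,\theta^2L^2}.
\]
Set $\Lambda=\sum_{m\in S_1}\Lambda_m$. Equation~\eqref{eq:typ} and Lemma~\ref{lem:test} with $g=\sigma^{1/2}$ give
\[
M\bigl[P_e^n(W)+P_e^n(W^H)\bigr]\ge e^{-nJ}\frac{L^2}{\theta^2}\bigl(\Tr[(I-\Lambda)\sigma\Pi_1]+\Tr[\Lambda\sigma\Pi_2]\bigr)\ge\frac{e^{-nJ}M^2}{36\,\theta^4}.
\]
This proves Eq.~\eqref{eq:two}.

For $R\le r$, Eq.~\eqref{eq:two} gives $\limsup_n\min\{e_n(I),e_n(H)\}\le J-R\le\Er(R)$. For $R>r$, Theorem~\ref{thm:mean} gives $\Eu(R)\le\Er(R)$. The lower bound is Proposition~\ref{pro:ach}.
\end{proof}

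\newpage
\appendix
\setcounter{thm}{0}
\renewcommand{\thethm}{S.\arabic{thm}}
\begin{center}{\large\bf Appendices}\end{center}

\section{Preliminaries}

We write $A\lesssim B$ if $A\le(n+1)^CB$ with $C$ depending only on $d$ and $|\mX|$. We abbreviate $\sigma_n=\sigma^{\otimes n}$ and $U_n=U^{\otimes n}$. The twirl is $\mT(X)=\int U_nXU_n^\dagger\,dU$, and $X$ is invariant if $\mT(X)=X$. An invariant operator commutes with $g^{\otimes n}$ for every matrix $g$. The fidelity is $F(\rho,\rho')=\|\rho^{1/2}\rho'^{1/2}\|_1$. The function $e^{-a_P(s,\sigma)}$ is jointly continuous in $s\in(0,1]$, the state $\sigma$, and the strictly positive distribution $P$.

\subsection{Universal states and the quotient decoder}

Schur--Weyl duality gives $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal W_\lambda\otimes\mathcal U_\lambda$, where $U(d)$ acts on $\mathcal W_\lambda$, the permutations act on $\mathcal U_\lambda$, and $\sum_\lambda\dim\mathcal W_\lambda\lesssim1$. Let $\omega_n=\int\sigma^{\otimes n}d\sigma$, with $d\sigma$ the Hilbert--Schmidt probability measure. This state is a positive combination of the projectors $\Pi_\lambda$ onto the summands. Every permutation-invariant state is at most $(n+1)^{d^2}\omega_n$~\cite{CKR}.

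Following Hayashi~\cite{Hayashi09}, let $\omega_\bx$ be the tensor product, over $x\in\mX$, of such states on the positions where $x_i=x$. It is invariant. For every channel $V$, it commutes with $V_\bx$, and $V_\bx\lesssim\omega_\bx$. Its mean over any permutation-invariant distribution of words is $\lesssim\omega_n$. The state $\omega_n$ commutes with all invariant operators. For $\bx$ of type $P_n$, these facts give
\begin{equation}\label{eq:key}
\sigma_n^{s/2}\rho_\bx\,\omega_\bx^{-s}\sigma_n^{s/2}=e^{-na_{P_n}(s,\sigma)}(V_\bx^{s,\sigma})^{1+s}\omega_\bx^{-s}\lesssim e^{-na_{P_n}(s,\sigma)}V_\bx^{s,\sigma}.
\end{equation}
All three terms are read as zero if $Z_x(s,\sigma)=0$ for a letter $x$ of $\bx$.

For $A\ge0$ and $B>0$, the quotient of Beigi and Tomamichel~\cite{BT} is $\frac AB=\int_0^\infty(B+t)^{-1}A(B+t)^{-1}dt$. It is linear and positive in $A$, is unitarily covariant, and equals $AB^{-1}$ for commuting arguments. It satisfies $\Tr[C\frac AB]=\Tr[A\frac CB]$ and $\frac A{A+B}\le\frac AB$. Thus positive definite operators $S_m$ define a POVM with
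\begin{equation}\label{eq:quot}
\Lambda_m=\frac{S_m}{\sum_kS_k},\qquad I-\Lambda_m\le\frac{\sum_{k\ne m}S_k}{S_m}.
\end{equation}

\subsection{The universal random-coding bound}

The next statement is Theorem~2 of Ref.~\cite{WHMC} with a polynomial prefactor. The decoder combines the universal states with the quotient, two tools also used together in Ref.~\cite{MHH}.

\begin{pro}\label{pro:ach}
For every $n$, $M$, and type $P_n$, there is a code with an invariant decoder such that $P_e^n(W)\lesssim M^s\max_\sigma e^{-na_{P_n}(s,\sigma)}$ for all $W$ and all $s\in(0,1]$. In particular, $\Eu(R)\ge\Er(R)$ for all $R>0$.
\end{pro}
\begin{proof}
Draw the words independently and uniformly from the type class, and take $S_m=\omega_{\bx(m)}$. We have $I-\Lambda_m\le(I-\Lambda_m)^s$, and $t\mapsto t^s$ is operator monotone and operator concave. By Eq.~\eqref{eq:quot}, the mean of $I-\Lambda_m$ given $\bx(m)=\bx$ is therefore $\lesssim M^s\omega_\bx^{-s}\omega_n^s$.

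Write $\omega_n=\sum_\lambda w_\lambda\Pi_\lambda$. Some state $\sigma_\lambda$ has $\|\Pi_\lambda\sigma_\lambda^{\otimes n}\|\ge w_\lambda$. Hence $\omega_n^s\le\sum_\lambda(\dim\mathcal W_\lambda)\,\mT((\sigma_\lambda^s)^{\otimes n})$. Taking the trace in Eq.~\eqref{eq:key} now bounds the mean error as claimed.

It remains to choose one code for all $W$. Fix a word $\bx^\circ$ of type $P_n$. Let $\Gamma$ be the average of $\pi(I-\Lambda_m)\pi^\dagger$ over $m$ and over the permutations $\pi$ taking $\bx(m)$ to $\bx^\circ$. Then $P_e^n(W)=\Tr[\rho_{\bx^\circ}\Gamma]$ for every $W$. The operator $\Gamma$ commutes with the stabilizer of $\bx^\circ$. By Schur--Weyl duality it has the form $\bigoplus_j\Gamma_j\otimes I$, where the sizes of the matrices $\Gamma_j$ sum to some $N\lesssim1$. Let $\bar\Gamma$ be its mean over codes. With inverses taken on supports, the mean of $\sum_j\Tr[\bar\Gamma_j^{-1}\Gamma_j]$ is at most $N$. Some code therefore has $\Gamma\le N\bar\Gamma$.
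\end{proof}

\subsection{The center of a faithful channel}

The identity below is the known fixed-point equation for Augustin centers~\cite{MO}.

\begin{lem}\label{lem:center}
If $W$ is faithful, its $1$-center $\sigma$ is unique and has full rank, and $\sum_xP(x)V_x^{1,\sigma}=\sigma$.
\end{lem}
\begin{proof}
The function $Z_x(1,\sigma)=\Tr(\rho_x^{1/2}\sigma\rho_x^{1/2})^{1/2}$ is strictly concave, which gives uniqueness. Mixing a singular $\sigma$ with a fraction $\delta$ of $I/d$ raises each $Z_x$ by at least $c\sqrt\delta-O(\delta)$ with $c>0$. So the center has full rank.

The gradient of $Z_x$ is $X/2$ with $X=\rho_x^{1/2}(\rho_x^{1/2}\sigma\rho_x^{1/2})^{-1/2}\rho_x^{1/2}$. This is the unique positive solution of $X\sigma X=\rho_x$, so $X=Z_x\sigma^{-1/2}V_x^{1,\sigma}\sigma^{-1/2}$. Stationarity makes $\sum_xP(x)V_x^{1,\sigma}$ proportional to $\sigma$, and both have trace one.
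\end{proof}

\section{Converse for arbitrary decoders (Proof of Theorem~\ref{thm:mean})}\label{app:mean}

\subsection{Convexity of the mean logarithmic error}

\begin{pro}\label{pro:convex}
Let $s\in(0,1]$, and let $\sigma$ be a state with all $Z_x(s,\sigma)>0$. Put $V=V^{s,\sigma}$ and $r=I(P;V)$. If $R>r$, every $(P,R)$-sequence satisfies
\[
\limsup_n\int e_n(U)\,dU\le a_P(s,\sigma)-sr.
\]
\end{pro}
\begin{proof}
Both $a_P(s,\sigma)$ and $r$ are continuous at $\sigma$, so we may assume that $\sigma$ has full rank. For $\zeta\in\mathbb C$, define
\[
C_x(\zeta)=\sigma^{-\zeta/2}V_x^{(1+\zeta)/2},\qquad
f_U(\zeta)=\frac1M\sum_m\bigl\|(I-\Lambda_m)^{1/2}U_nC_{\bx(m)}(\zeta)\bigr\|_2^2,
\]
with powers of $V_x$ taken on its support. The function $f_U$ is the squared norm of an entire vector-valued function. Hence $\log f_U$ is subharmonic or identically $-\infty$. These functions are locally bounded above, uniformly in $U$, so the same alternative holds for $g(\zeta)=\int\log f_U(\zeta)\,dU$.

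We have $f_U(0)=P_e^n(V^U)$. The Holevo information of the code on $V^U$ is at most $nI(P_n;V)$, by subadditivity and concavity of the entropy. Since $R>r$, Fano's inequality gives $f_U(0)\ge c>0$ for all $U$ and all large $n$. Thus $g$ is subharmonic and $g(0)\ge\log c$.

For real $\xi$ and $t$ we have $f_U(\xi+it)=f_{U\sigma^{-it/2}}(\xi)$. By invariance of the Haar measure, $g$ depends only on $\operatorname{Re}\zeta$. A subharmonic function of this form is finite and convex on the real line. For $0<h<1$, it follows that
\[
g(s)\ge\Bigl(1+\frac sh\Bigr)g(0)-\frac sh\,g(-h).
\]
The bound $I-\Lambda_m\le I$ gives $g(-h)\le n\sum_xP_n(x)\log\Tr[\sigma^hV_x^{1-h}]$. Finally, $C_x(s)C_x(s)^\dagger=\rho_x/Z_x^{1+s}$, so $f_U(s)=e^{na_{P_n}(s,\sigma)}P_e^n(W^U)$. Together these yield
\[
\limsup_n\int e_n(U)\,dU\le a_P(s,\sigma)+\frac sh\sum_xP(x)\log\Tr[\sigma^hV_x^{1-h}].
\]
As $h\to0$, the last term tends to $-s\sum_xP(x)D(V_x\|\sigma)\le-sr$.
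\end{proof}

\subsection{Choice of the tilted channel}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $\mathcal S$ be the set of pairs $(s,\sigma)$ with $s\in(0,1]$ and $\sigma$ an $s$-center. The function $Z_x=\Tr(\rho_x^{1/2}\sigma^s\rho_x^{1/2})^{1/(1+s)}$ is concave in $\sigma$, because $\sigma^s$ is operator concave. So the $s$-centers form a nonempty convex set. The part of $\mathcal S$ over an interval $[s_0,1]$ is compact and has connected fibers, and is therefore connected. Hence $\mathcal S$ is connected. The continuous function $r=I(P;V^{s,\sigma})$ maps $\mathcal S$ onto an interval $\mathcal I$ containing $\Rc$.

If $\Rc<R\le\sup\mathcal I$, choose points of $\mathcal S$ with $r<R$ and $r\to R$. Proposition~\ref{pro:convex} bounds the left side of Eq.~\eqref{eq:mean} by $E_0(s)-sr\le\Er(r)$. This tends to $\Er(R)$, since $\Er$ is $1$-Lipschitz. If $R>\sup\mathcal I$, the proposition applies at every point of $\mathcal S$. It gives the bound $E_0(s)\le a_P(s,I/d)\le s\log d$, which tends to $0\le\Er(R)$ as $s\to0$.
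\end{proof}

Propositions~\ref{pro:ach} and~\ref{pro:convex}, the latter at $s=1$, give $\Er(R)\le J-\Rc$ for all $R>\Rc$. Since $\Er$ is $1$-Lipschitz and $\Er(R)\ge J-R$, we obtain
\begin{equation}\label{eq:line}
\Er(R)=J-R\qquad(0\le R\le\Rc).
\end{equation}
Thus $s=1$ maximizes $E_0(s)-s\Rc$. So $\Rc$ is at most the left derivative of $E_0$ at $1$, which is the critical rate of Ref.~\cite{WHMC}.

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
Write $E=\Er(R)$. Since $e_n\ge0$, dominated convergence gives $\int(E-e_n)_+\to0$. By Theorem~\ref{thm:mean},
\[
\int|e_n-E|=\int(e_n-E)+2\int(E-e_n)_+\longrightarrow0.
\]
A subsequence converges almost everywhere, so $\liminf_ne_n=E$ almost everywhere.

If all $\rho_x\ge\mu I$ with $\mu>0$, then $U\rho_xU^\dagger\le(1+2\|U-U'\|/\mu)\,U'\rho_xU'^\dagger$. Every $e_n$ is then $2/\mu$-Lipschitz. On the compact group $U(d)$, convergence in $L^1$ of such functions implies uniform convergence.
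\end{proof}

\section{Expurgation with an invariant decoder (Proof of Theorem~\ref{thm:low}(a))}\label{app:ex}

Here $\sigma$ is the $1$-center, $V=V^{1,\sigma}$, and $(W,P)$ is not unbiased. For invariant $A,B\ge0$, put $(A,B)=\Tr[\omega_n^{-1}AB]$. This form is nonnegative and monotone in each argument.

For words $\bx,\bx'$ with joint type $Q$, put $D_Q=D(Q\|P\times P)$. Suppose that $f(\bx,\bx')\ge0$ is unchanged when both words are permuted in the same way. The standard lower bound on the probability of a type class~\cite{CK} gives
\begin{equation}\label{eq:av}
f(\bx,\bx')\lesssim e^{nD_Q}\,\mathbb Ef,
\end{equation}
where $\mathbb E$ draws all $2n$ letters independently from $P$. In particular, $(\omega_\bx,\omega_{\bx'})\lesssim e^{nD_Q}$.

\subsection{Overlap of the tilted codewords}

\begin{lem}\label{lem:overlap}
There are $\gamma_0,\delta_0>0$ such that $(\mT(V_\bx),\mT(V_{\bx'}))\lesssim e^{-n\gamma_0}$ whenever $D_Q\le\delta_0$.
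\end{lem}
\begin{proof}
For $U\in G$, Lemma~\ref{lem:center} gives $\sum P(x)P(x')K^U(x,x')=1$. Since $K^U$ is not identically $1$, Jensen's inequality gives $\sum P(x)P(x')\log K^U(x,x')<0$. By compactness, there are $\epsilon,\gamma_1>0$ and $0<\delta_0\le\epsilon^2/4$ such that
\begin{equation}\label{eq:gap}
\sum Q(x,x')\log K^U(x,x')\le-\gamma_1\quad\text{if }D_Q\le\delta_0\text{ and }U\in\mathcal O\coloneqq\{U:\|U\sigma U^\dagger-\sigma\|_2^2\le4\epsilon\}.
\end{equation}
Work in an eigenbasis of $\sigma$, and identify diagonal states with distributions. We have $\|U\sigma U^\dagger-\sigma\|_2^2=2\Tr[\sigma(\sigma-\diag(U\sigma U^\dagger))]$. Hence $\|\diag(U\sigma U^\dagger)-\sigma\|_1>2\epsilon$ for $U\notin\mathcal O$.

Let $\Pi_q$ project onto the basis vectors of type $q$. Invariant operators commute with $\Pi_q$, so
\[
(\mT(V_\bx),\mT(V_{\bx'}))=\sum_q\Tr[\omega_n^{-1}\mT(V_{\bx'})\,\Pi_qV_\bx\Pi_q].
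\]
Each term is nonnegative, and its mean under $\mathbb E$ is $\lesssim\Tr[\Pi_q\sigma_n]\le e^{-nD(q\|\sigma)}$. By Eq.~\eqref{eq:av} and Pinsker's inequality, the terms with $\|q-\sigma\|_1>\epsilon$ contribute $\lesssim e^{-n\epsilon^2/4}$.

For the other types we use $\omega_n^{-1}\lesssim\sigma_n^{-1}$. Both sides commute with $\mT(V_{\bx'})$, so the $q$th term is $\lesssim\int f_{q,U}\,dU$, where
\[
f_{q,U}=\Tr[\sigma_n^{-1/2}\Pi_qV_\bx\Pi_q\sigma_n^{-1/2}\,U_nV_{\bx'}U_n^\dagger]\ge0.
\]
For $U\notin\mathcal O$ and $\|q-\sigma\|_1\le\epsilon$, we have $\mathbb Ef_{q,U}=\Tr[\Pi_q(U\sigma U^\dagger)^{\otimes n}]\le e^{-n\epsilon^2/2}$. Thus $f_{q,U}\lesssim e^{-n\epsilon^2/4}$.

For $U\in\mathcal O$, sum over all $q$. Pinching by the $\Pi_q$ is the same as averaging over diagonal unitaries $t$, and $tU\in\mathcal O$ for each $t$. Equation~\eqref{eq:gap} gives
\[
\sum_qf_{q,U}=\int\prod_iK^{tU}(x_i,x_i')\,dt\le e^{-n\gamma_1}.
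\]
The lemma follows with $\gamma_0=\min\{\gamma_1,\epsilon^2/4\}$.
\end{proof}

\subsection{Construction of the code}

\begin{proof}[Proof of Theorem~\ref{thm:low}(a)]
Fix types $P_n\to P$, and put $\tau_\bx=\mT(\rho_\bx)>0$ for words of type $P_n$. The center is unique and all $V_x$ have full rank. So there is $\eta>0$ such that every state in $\mathcal N=\{\sigma':a_P(1,\sigma')\le J+\eta\}$ satisfies $V_x^{1,\sigma'}\le e^{\gamma_0/4}V_x$ for all $x$. Define
\[
\Theta_\bx=\int_{\mathcal N}\mT(V_\bx^{1,\sigma'})\,d\sigma',\qquad\Xi_\bx=\Theta_\bx+e^{-n\eta}\omega_\bx.
\]
These operators and $\tau_\bx$ are invariant and commute with $\omega_\bx$. Also, $\Theta_\bx\lesssim\omega_\bx$ and $\Theta_\bx\le e^{n\gamma_0/4}\mT(V_\bx)$. For $D_Q\le\delta_0$, Lemma~\ref{lem:overlap} therefore gives
\begin{equation}\label{eq:Xi}
(\Xi_\bx,\Xi_{\bx'})\lesssim e^{-n\gamma_0/2}+e^{-n(\eta-D_Q)}.
\end{equation}

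For any operator $Y$, we have $\int\mT(\sigma_n'^{1/2}Y\sigma_n'^{1/2})\,d\sigma'=\omega_n\mT(Y)$. Indeed, both sides are invariant and have the same trace against every invariant operator. Twirl Eq.~\eqref{eq:key} at $s=1$, and integrate separately over $\mathcal N$ and its complement. This gives
\[
\omega_n\tau_\bx\omega_\bx^{-1}\le e^{-nJ+o(n)}\Xi_\bx,\qquad\text{and hence}\qquad
\tau_\bx^{1/2}\le e^{-nJ/2+o(n)}\omega_n^{-1/2}(\omega_\bx\Xi_\bx)^{1/2}.
\]
Expand the commuting pair $\omega_\bx,\Xi_\bx$ in joint spectral projectors $E_j$, and the pair for $\bx'$ in projectors $E_k'$. The Cauchy--Schwarz inequality with weights $(E_j,E_k')\ge0$ gives
\[
\Tr[\tau_\bx^{1/2}\tau_{\bx'}^{1/2}]\le e^{-nJ+o(n)}(\omega_\bx,\omega_{\bx'})^{1/2}(\Xi_\bx,\Xi_{\bx'})^{1/2}.
\]
By Eq.~\eqref{eq:Xi}, there are $\gamma,\delta_1>0$ such that the right side is at most $e^{-n(J+2\gamma)}$ whenever $D_Q\le\delta_1$ and $n$ is large.

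For a given word, at most a fraction $e^{-n\delta_1+o(n)}$ of the type class has $D_Q>\delta_1$ with it. For $R<\delta_1$, the greedy Gilbert--Varshamov construction therefore gives $\lceil e^{nR}\rceil$ words with $D_Q\le\delta_1$ for every pair. Use the invariant decoder of Eq.~\eqref{eq:quot} with $S_m=\tau_{\bx(m)}^{1/2}$. The error for message $m$ is
\[
\Tr[S_m^2(I-\Lambda_m)]\le\sum_{k\ne m}\Tr\Bigl[S_k\frac{S_m^2}{S_m}\Bigr]=\sum_{k\ne m}\Tr[S_kS_m]\le e^{-n(J+2\gamma-R)}.
\]
Equation~\eqref{eq:line} gives $\Er(R)\le\Er(0)=J$. The claim follows with $R_1=\min\{\gamma,\delta_1\}$.
\end{proof}

\section{Low-rate converse for binary inputs (Proof of Theorem~\ref{thm:low}(b))}\label{app:low}

\subsection{The unbiasedness condition and the constant $R_0$}

Let $\mX=\{0,1\}$, and let $u:\mX\to\mathbb R$ have mean zero and variance one under $P$. By Lemma~\ref{lem:center}, $V_x=\sigma+u(x)\Delta$ with $\Tr\Delta=0$. We have
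\begin{equation}\label{eq:untilt}
\rho_x=Z_x^2\,\sigma^{-1/2}V_x^2\sigma^{-1/2},
\end{equation}
so $\rho_0\ne\rho_1$ implies $\Delta\ne0$. For $U\in G$,
\[
K^U(x,x')=1+\kappa(U)u(x)u(x'),\qquad\kappa(U)=\Tr[\sigma^{-1/2}\Delta\sigma^{-1/2}U\Delta U^\dagger].
\]
The group $G$ is connected and $\kappa(I)>0$. So $(W,P)$ is unbiased exactly when $\min_G\kappa\le0$, and then $\kappa$ takes every value in $[0,\kappa(I)]$.

For a qubit with $\sigma=I/2$, some $U$ reverses the sign of $\Delta$. For a qubit with $\sigma\ne I/2$, the group $G$ is diagonal and
\[
\kappa(\diag(1,e^{i\theta}))=\Delta_{00}^2/\det\sigma+2|\Delta_{01}|^2\cos\theta/\sqrt{\det\sigma},
\]
which proves Eq.~\eqref{eq:qubit}. If $\rho_1=Z\rho_0Z$ and $P$ is uniform, uniqueness makes $\sigma$ diagonal, so $\Delta_{00}=0$. If the outputs do not commute, Eq.~\eqref{eq:untilt} excludes $\sigma=I/2$. If the outputs are diagonal, uniqueness makes $\sigma$ and $\Delta$ diagonal. Uniqueness also makes $\sigma$ continuous in $W$. This proves the statements following Eq.~\eqref{eq:qubit}.

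Return to general $d$. For $U\in G$ and $x'\in\mX$, put $Y=\sigma^{-1/2}UV_{x'}U^\dagger\sigma^{-1/2}>0$. Define
\begin{equation}\label{eq:R0}
e^{-\beta}=\max_{U\in G,\,x'}\frac{\|V_0^{1/2}YV_1^{1/2}\|_1}{\sqrt{K^U(0,x')K^U(1,x')}},\qquad
e^{-\ell}=F(\rho_0,\rho_1)^2,\qquad R_0=\frac{\beta J}{\beta+\ell}.
\end{equation}
The ratio is the fidelity of the two distinct full-rank states $Y^{1/2}V_xY^{1/2}/K^U(x,x')$, $x=0,1$. By compactness, $0<\beta<\infty$. Also $0<\ell<\infty$ and $J>0$, so $R_0>0$.

\subsection{Clipping a sum of codewords}

Lemma~\ref{lem:test} requires a bound on operator norms. The next lemma estimates the overlap lost when such a bound is imposed on a sum.

\begin{lem}\label{lem:clip}
Let $0\le A_m\le aI$, $A=\sum_mA_m$, and $t>0$. The operator $\hat A=tA(t+A)^{-1}$ satisfies $0\le\hat A\le A$ and $\hat A\le tI$. For every $Y\ge0$,
\[
\Tr[(A-\hat A)Y]\le\frac at\sum_m\Tr[A_mY]+\sum_{m\ne k}\|A_m^{1/2}YA_k^{1/2}\|_1.
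\]
\end{lem}
\begin{proof}
The first assertions follow from functional calculus. Let $C$ be the block row $(A_m^{1/2})_m$, so that $A=CC^\dagger$. Then $A-\hat A=C\Phi C^\dagger$ with $\Phi=C^\dagger C(t+C^\dagger C)^{-1}$. Hence $\Tr[(A-\hat A)Y]=\sum_{m,k}\Tr[\Phi_{km}A_m^{1/2}YA_k^{1/2}]$. From $\Phi\le C^\dagger C/t$, the diagonal blocks are at most $(a/t)I$. From $0\le\Phi\le I$, the other blocks have norm at most one.
\end{proof}

\subsection{Adding up the pairwise errors}

\begin{proof}[Proof of Theorem~\ref{thm:low}(b)]
Since $J-R\le\Er(R)\le\Eu(R)$, it suffices to prove $\Eu(R)\le J-R$. Let $R<R_0$ and $\delta>0$. Suppose that a $(P,R)$-sequence with invariant decoders has $P_e^n(W)\le e^{-n(J-R+4\delta)}$ along a subsequence. We work along this subsequence and write $V_m=V_{\bx(m)}$.

\emph{Step 1: minimum distance.} Keep the better half of the messages, each of which has error at most $2e^{-n(J-R)}$. If two words have Hamming distance $D$, their errors sum to at least $1-\sqrt{1-e^{-\ell D}}\ge e^{-\ell D}/2$, by the Fuchs--van de Graaf inequality. The minimum distance $D$ of the remaining words therefore satisfies
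\begin{equation}\label{eq:dist}
Me^{-\beta D}\le M\bigl(8e^{-n(J-R)}\bigr)^{\beta/\ell}.
\end{equation}
The right side is exponentially small because $R<R_0$. From now on we use only the remaining messages.

\emph{Step 2: choice of the rotation.} Let $u_n\to u$ have mean zero and variance one under $P_n$. The correlation of two words is $c=\frac1n\sum_iu_n(x_i)u_n(x_i')\le1$. It takes at most $n+1$ values, and the joint type of the words is
\[
Q_{n,c}(x,x')=P_n(x)P_n(x')\bigl(1+c\,u_n(x)u_n(x')\bigr).
\]
Let $N(c)$ count the ordered pairs of distinct messages with correlation $c$. As in Plotkin's bound, the correlations of all ordered pairs have a nonnegative sum. So at least a fraction $1/(n+1)$ of the pairs have $c\ge-1/n$. Taking $k=0$ shows that
\[
\Omega\coloneqq\max_{c\ge-1/n,\ 0\le k\le\kappa(I)}N(c)\exp\Bigl(n\sum_{x,x'}Q_{n,c}(x,x')\log\bigl(1+k\,u(x)u(x')\bigr)\Bigr)\ge M^2e^{-o(n)}.
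\]
Pass to a subsequence on which the maximizers $(c_n,k_n)$ converge to $(c_*,k_*)$, and let $Q_*$ be the limiting joint type. Then $c_*\ge0$, and $k_*$ maximizes $\sum Q_*(x,x')\log(1+k\,u(x)u(x'))$ on $[0,\kappa(I)]$. The derivative of this function is
\[
(c_*-k)\sum_{x,x'}P(x)P(x')\frac{u(x)^2u(x')^2}{1+k\,u(x)u(x')},
\]
so $k_*=\min\{c_*,\kappa(I)\}$. By unbiasedness, we can fix $U\in G$ with $\kappa(U)=k_*$. We take $U=I$ if $k_*=\kappa(I)$. Thus
\begin{equation}\label{eq:match}
U=I\qquad\text{or}\qquad Q_*(x,x')=P(x)P(x')K^U(x,x').
\end{equation}

Put $w(m,m')=\prod_iK^U(x_i(m),x_i(m'))$. A pair with $c<-1/n$ has $w\le(1+k_*c+o(1))^n\le e^{o(n)}$, by the inequality of arithmetic and geometric means. The other pairs are controlled by the definition of $\Omega$. Hence
\begin{equation}\label{eq:total}
\sum_{m\ne m'}w(m,m')\le\Omega e^{o(n)}.
\end{equation}
By a random choice, split the messages into sets $S$ and $T$ such that $S\times T$ contains at least a quarter of the pairs with correlation $c_n$. Since $k_n\to k_*$, the sum of $w$ over these pairs is at least $\Omega e^{-o(n)}$.

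\emph{Step 3: a common spectral window.} Write $V_x=\sum_iv_{x,i}|x,i\rangle\langle x,i|$. In the manner of Nussbaum and Szko\l a~\cite{NS}, define the probability distributions
\[
p_{xx'}(i,j)=v_{x,i}\,v_{x',j}\,\bigl|\langle x,i|\sigma^{-1/2}U|x',j\rangle\bigr|^2/K^U(x,x').
\]
Under $Q_*(x,x')p_{xx'}(i,j)$, the pairs $(x,i)$ and $(x',j)$ have the same law. In the first case of Eq.~\eqref{eq:match}, this follows from the symmetry of $Q_*$. In the second, Lemma~\ref{lem:center} shows that both marginals are $P(x)v_{x,i}$. Let $-h$ be the common mean of $\log v_{x,i}$ and $\log v_{x',j}$.

Let $A_m$ be the part of $V_m$ with eigenvalues in $[e^{-n(h+\delta)},e^{-n(h-\delta)}]$. Define
\[
A=\sum_{m\in S}A_m,\qquad B=\sum_{m'\in T}U_nA_{m'}U_n^\dagger,\qquad\langle X,Y\rangle=\Tr[\sigma_n^{-1/2}X\sigma_n^{-1/2}Y].
\]
The ratio $\langle A_m,U_nA_{m'}U_n^\dagger\rangle/w(m,m')$ is the probability, under the product of the distributions $p_{x_i(m)x_i(m')}$, that both eigenvalues lie in the window. For pairs with correlation $c_n$, it tends to one by Chebyshev's inequality. Therefore
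\begin{equation}\label{eq:main}
\langle A,B\rangle\ge\Omega e^{-o(n)}.
\end{equation}

\emph{Step 4: clipping.} Define $\hat A$ and $\hat B$ as in Lemma~\ref{lem:clip}, with $a=e^{-n(h-\delta)}$ and $t=e^{-n(h-2\delta)}$. For $m'\in T$, let $Y_{m'}=\sigma_n^{-1/2}U_nV_{m'}U_n^\dagger\sigma_n^{-1/2}$. Then $\Tr[A_mY_{m'}]\le w(m,m')$. The trace norm is multiplicative on tensor products, so Eq.~\eqref{eq:R0} gives, for $m\ne k$,
\[
\|A_m^{1/2}Y_{m'}A_k^{1/2}\|_1\le\|V_m^{1/2}Y_{m'}V_k^{1/2}\|_1\le e^{-\beta D}\sqrt{w(m,m')w(k,m')}.
\]
Apply Lemma~\ref{lem:clip} to each $Y_{m'}$, use the Cauchy--Schwarz inequality, and sum over $m'$:
\[
\langle A-\hat A,B\rangle\le\bigl(e^{-n\delta}+Me^{-\beta D}\bigr)\sum_{S\times T}w(m,m').
\]
The same argument with $U^\dagger$ in place of $U$ gives this bound for $\langle A,B-\hat B\rangle$. By Eqs.~\eqref{eq:dist} and~\eqref{eq:total}, both quantities are exponentially smaller than $\Omega$. Since $\langle A-\hat A,B-\hat B\rangle\ge0$, Eq.~\eqref{eq:main} yields
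\begin{equation}\label{eq:clipped}
\langle\hat A,\hat B\rangle\ge\langle A,B\rangle-\langle A-\hat A,B\rangle-\langle A,B-\hat B\rangle\ge M^2e^{-o(n)}.
\end{equation}

\emph{Step 5: the decoding error.} We have $A_m\le e^{n(h+\delta)}V_m^2$. By Eq.~\eqref{eq:untilt},
\[
\sigma_n^{-1/2}A_m\sigma_n^{-1/2}\le e^{n(J+h+\delta)+o(n)}\rho_{\bx(m)}.
\]
The invariant operator $\Lambda=\sum_{m\in S}\Lambda_m$ commutes with $\sigma_n$ and $U_n$. It satisfies $I-\Lambda\le I-\Lambda_m$ for $m\in S$, and $\Lambda\le I-\Lambda_{m'}$ for $m'\in T$. Apply Lemma~\ref{lem:test} to $\hat A\le A$ and $\hat B\le B$ with $g=\sigma_n^{-1/2}$:
\[
\langle\hat A,\hat B\rangle\le2t\,e^{n(J+h+\delta)+o(n)}\,MP_e^n(W)=e^{n(J+3\delta)+o(n)}MP_e^n(W).
\]
With Eq.~\eqref{eq:clipped}, this gives $P_e^n(W)\ge e^{-n(J-R+3\delta)-o(n)}$, contradicting the assumed bound.
\end{proof}

\end{document}
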